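# A NECESSARY AND SUFFICIENT LIAPUNOV CONDITION FOR ASYNCHRONOUS STOCHASTIC APPROXIMATIONS WITHOUT BALANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar's convergence theorem for asynchronous stochastic approximation assumes that all components move on comparable time scales. Its Liapunov criterion is extended to time scales that are separated or wholly unrelated, and a converse is proved. This characterizes the continuous mean fields for which all bounded runs converge under a given set of constraints on the schedule. Vanishing bias and delays without moments are allowed, and fast subsystems may have multiple, bifurcating equilibria.

**Key words.** asynchronous algorithms, stochastic approximation, multiple time scales, communication delays, converse Liapunov theorem, Sard's theorem

**AMS subject classifications.** 62L20, 93E25, 93D30

## 1. Introduction.

The components of a distributed learning system seldom adapt at the same speed. Borkar [4] showed that an asynchronous stochastic approximation with mean field $f$ follows an ODE $\dot x=M(t)f(x)$, where the diagonal entries of $M(t)$ are the relative speeds. Suppose that these are asymptotically at least some $a>0$, and that one Liapunov function decreases for all such weights. His Theorem 3.1(a) then says that bounded sample paths approach $J=\{x\mid f(x)=0\}$. He posed the case of vanishing weights as a problem [4, section 4, remark 4].

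The later theories of Perkins and Leslie [13] and Yu, Wan, and Sutton [20] retain comparable speeds. Redder, Ramaswamy, and Karl [15] allow larger delays, with a common stepsize. Comparability has been dispensed with for special fields, such as those coming from maximum-norm contractions and monotone maps [18], and for some deterministic relaxation methods in convex programming [9]. With two time scales, the classical theorem [3] needs a unique fast equilibrium. Its extensions [5, 19] give a differential inclusion for the slow variable, which may have many spurious rest points. We treat all these types of schedule together.

1. Knowledge about the schedule is expressed by cones of admissible weights. Comparable speeds, ordered time scales, and the absence of any restriction are special cases.

2. We extend the Liapunov criterion of [4] to this setting (Theorem 3.1). The difficulty is that vanishing errors in a fast component can exceed the entire drift of a slow one. A Sard-type argument shows that such errors cannot accumulate.

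3. We obtain a necessary and sufficient condition for all bounded runs to converge (Theorem 4.1). The mean field is only assumed continuous, and need not be a gradient or come from a nonexpansive map.

4. For unrestricted schedules in which every component has infinite total stepsize, we also characterize convergence to the set $J$ (Theorem 4.2).

The converse has discrete precedents in Tsitsiklis's Liapunov theory of asynchronous iterations [17] and in the characterization of the finite improvement property of games by Monderer and Shapley [10]. Its construction adapts the chain costs and smoothing used in converse Liapunov theory [2, 6, 7]. The Sard-type argument builds on an idea of Morse [11].

Section 2 collects the assumptions and two lemmas. Sections 3 and 4 prove sufficiency and necessity, and section 5 records the limits of the results. We first describe the algorithm.

Let $I=\{1,\dots,d\}$ and let $f:R^d\to R^d$ be continuous. For $i\in I$ and $n\ge0$,

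$$X_i(n+1)=X_i(n)+\alpha_i(n)\big[f_i(\hat X^i(n))+\beta_i(n)+w_i(n+1)\big]+e_i(n),\tag{1.1}$$

where $\hat X^i_j(n)=X_j(n-\tau_{ij}(n))$ and $\tau_{ij}(n)\in\{0,\dots,n\}$. Here $w$ is noise, $\beta$ is a bias, and $e$ is an additive error such as roundoff. The scheme of [4] has $\beta=e=0$, and its $\alpha_i(n)$ is the local-clock stepsize if $i$ is updated at time $n$ and zero otherwise. As there, we study the event

$$Q=\{\sup_n\|X(n)\|<\infty\}.$$

Throughout, $\|\cdot\|$ is the maximum norm and $\mu x$ is the componentwise product of vectors. For $A\subset I$, the corresponding subvectors of $x$, $f$, $\nabla V$ are $x_A$, $f_A$, $\nabla_AV$. A *continuum* is a compact connected set with more than one point.

## 2. Preliminaries.

The assumptions concern the stepsizes, the errors, the delays, and the schedule. Let $\{\mathcal F_n\}$ be a filtration such that $X(n)$, $\alpha(n)$ are $\mathcal F_n$-measurable and $w(n+1)$, $\tau_{ij}(n)$ are $\mathcal F_{n+1}$-measurable. For $m\le n$, put

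$$t(m,n)=\sum_{l=m}^{n-1}\alpha(l),\qquad \theta_j(m,n)=t_j(m,n)+\frac1{m+1}.$$

**(B1)** $\alpha_i(n)\ge0$ and $\sum_n\alpha_i(n)^2<\infty$ almost surely (a.s.).

**(B2)** $E[w(n+1)\mid\mathcal F_n]=0$. Almost surely on $Q$,
$$\sup_nE[\|w(n+1)\|^2\mid\mathcal F_n]<\infty,\qquad\beta(n)\to0,\qquad\sum_n\|e(n)\|<\infty.$$

**(B3)** For all $i,j$ and $h>0$, $P(\theta_j(n-\tau_{ij}(n),n)>h\mid\mathcal F_n)\to0$ a.s.

Since $\alpha(n)\to0$, (B3) holds whenever the conditional laws of the delays are uniformly tight. This is weaker than the moment condition of [4]. By dominated convergence for conditional expectations, (B3) also holds if $\theta_j(n-\tau_{ij}(n),n)\to0$ a.s., as in [15].

**LEMMA 2.1.** *Almost surely on $Q$,*

$$X(n+1)=X(n)+\alpha(n)[f(X(n))+b(n)]+\zeta(n),\tag{2.1}$$

*where $b(n)\to0$ and $\sum_n\zeta(n)$ converges. In particular, $X(n+1)-X(n)\to0$.*

*Proof.* Let $\Delta_i(n)=f_i(\hat X^i(n))-f_i(X(n))$. Then $|\Delta_i(n)|\le2H_n$, where
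$$H_n=\max\{\|f(x)\|:\|x\|\le\max_{m\le n}\|X(m)\|\}$$
is $\mathcal F_n$-measurable and is bounded in $n$ on $Q$. Set $\bar\Delta(n)=E[\Delta(n)\mid\mathcal F_n]$. Then (2.1) holds with
$$b(n)=\beta(n)+\bar\Delta(n),\qquad\zeta(n)=\alpha(n)[w(n+1)+\Delta(n)-\bar\Delta(n)]+e(n).$$
A series of martingale differences converges a.s. where the sum of its conditional variances is finite [12, Chap. VII]. So $\sum\zeta(n)$ converges a.s. on $Q$.

On such a path $b(n)$ is bounded. By (2.1), $|X_j(n)-X_j(m)|$ is therefore uniformly small when $\theta_j(m,n)$ is small. Let $\omega_n(h)$ be the maximum of
$$\|f(X_1(m_1),\dots,X_d(m_d))-f(X(n))\|$$
over all choices of $m_j\le n$ with $\theta_j(m_j,n)\le h$ for every $j$, or zero if there is no such choice. It is $\mathcal F_n$-measurable, and $\sup_n\omega_n(h)\to0$ as $h\downarrow0$ by uniform continuity. Moreover,
$$|\bar\Delta_i(n)|\le\omega_n(h)+2H_n\sum_jP(\theta_j(n-\tau_{ij}(n),n)>h\mid\mathcal F_n).$$
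Let $n\to\infty$, and then let $h\downarrow0$ through rationals. □

A *regime* is a sequence $\mathcal K_1\supset\mathcal K_2\supset\cdots$ of convex cones in $R^d_+$, each containing $0$ and a strictly positive vector. We fix one.

**(B4)** For each $k$, $\lim_{m\to\infty}\sup_{n\ge m}\operatorname{dist}(t(m,n),\mathcal K_k)=0$ a.s.

By Hoffman's bound [8], the distance to a polyhedral cone is at most a constant times the largest violation of its defining inequalities. For such cones it thus suffices that the violations tend to zero.

A *run* is a process (1.1) satisfying (B1)–(B4). It is *fair* if $\sum_n\alpha_i(n)=\infty$ a.s. for every $i$. Unfair runs include those in which a processor stops.

Call a nonempty set $A\subset I$ *fast* if, for all $k$ and $\epsilon>0$, some $\mu\in\mathcal K_k$ has $\mu_i\ge1$ on $A$ and $\mu_i\le\epsilon$ off $A$. The set $I$ is always fast. Define

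$$\Gamma_k(x)=\{g\in R^d\mid g\cdot\mu f(x)+k^{-1}\|\mu g\|_1\le0\ \ \forall\mu\in\mathcal K_k\}.\tag{2.2}$$

Equivalently, $g\cdot\mu(f(x)+u)\le0$ whenever $\mu\in\mathcal K_k$ and $\|u\|\le1/k$. These convex cones increase with $k$, so their union $\Gamma(x)$ is a convex cone. A function $V$ is *robust at $x$* if $\nabla V(x)\in\Gamma(x)$.

A *flat* of $V$ is a continuum on which, for some fast set $A$, the functions $V$ and $x_{I\setminus A}$ are constant and $\nabla_AV=0$.

Three regimes are of particular interest.

*Case 1: Comparable speeds.* For $0<a\le1/d$, let $\mathcal K_k$ be given by $\mu_i\ge a(1-\frac1{2k})\|\mu\|_1$ for all $i$. The thickness hypothesis of [4, Theorem 3.1] implies that, for each $\epsilon>0$, all $t=t(m,n)$ with $m$ large and $\|t\|_1\le2$ satisfy $t_i\ge a\|t\|_1-\epsilon$. Cutting longer windows into pieces gives $t_i\ge a\|t\|_1-\epsilon(1+\|t\|_1)$, and hence (B4).

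Only $I$ is fast. By compactness, a nonzero $g$ lies in $\Gamma(x)$ exactly when $g\cdot\mu f(x)<0$ for all probability vectors $\mu$ with entries at least $a$. This is the $a$-robustness of [4].

*Case 2: Ordered time scales.* Partition $I$ into blocks $G_1,\dots,G_s$, and take weights $\lambda_i>0$ that sum to one on each block. With $\sigma_l=\sum_{i\in G_l}\mu_i$, define $\mathcal K_k$ by
$$|\mu_i-\lambda_i\sigma_l|\le\frac{\lambda_i\sigma_l}{2k}\quad(i\in G_l),\qquad\sigma_{l+1}\le\frac{\sigma_l}{k}\quad(l<s).$$
For $s=1$ the limiting weights are constant, as in [4, Theorem 3.2].

For an instance with $s=2$, use local-clock stepsizes $1/(n\log n)$ on $G_1$ and $1/(n\log n\log\log n)$ on $G_2$, and let each component be updated with positive lower frequency. Up to $o(1)$, $t_i(m,n)$ is then the increment of $\log\log$ or of $\log\log\log$ between $m$ and $n$. So (B4) holds with equal weights in each block.

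The fast sets are $G_1\cup\dots\cup G_l$, $l\le s$. A nonzero $g$ lies in $\Gamma(x)$ exactly when
$$\sum_{i\in G_l}\lambda_ig_if_i(x)<0\quad\text{for the first }l\text{ with }g_{G_l}\ne0.\tag{2.3}$$
Indeed, the expression in (2.2) is $\sigma_l$ times this sum plus $O(\sigma_l/k)$, which proves sufficiency. For necessity, use the exact weights on $G_l$ and zero weights on the later blocks.

*Case 3: Unrestricted schedules.* Take $\mathcal K_k=R^d_+$, so that (B4) is vacuous. Every nonempty set is fast, and $g\in\Gamma(x)$ exactly when $g_if_i(x)<0$ for each $i$ with $g_i\ne0$.

The next lemma concerns smooth functions alone.

**LEMMA 2.2.** *Let $O\subset R^d$ be open, $V\in C^\infty(O)$, and $\emptyset\ne S\subset O$. There exist $p_0\in S$, a closed ball $N\subset O$ centered at $p_0$, and $C>0$ with the following property. Put $B=\{i\mid\partial_iV(p_0)\ne0\}$. Then $\nabla_{I\setminus B}V=0$ on $S\cap N$, and for $p,q\in S\cap N$,*

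$$|V(q)-V(p)-\nabla V(p)\cdot(q-p)|\le C\big(\|q_B-p_B\|^2+\|q-p\|^{d+1}\big).\tag{2.4}$$

*Proof.* Call a nonempty relatively open subset a *portion*. Start from a point of $S$ at which the number of nonzero partial derivatives is largest. Around it is a portion $S_1$ of $S$ on which $\nabla V$ has a fixed support $B$.

Among the smooth embedded submanifolds of $O$ containing a portion of $S_1$, choose one, $\Sigma$, of least dimension. Let $S_2$ be that portion. If $\dim\Sigma=0$, then $S$ has an isolated point and the claim is trivial. Otherwise we have the following property.

(∗) If a smooth function on an open subset of $\Sigma$ vanishes at all points of $S_2$ in that subset, so does its differential.

For if not, its zero set would locally be a submanifold of smaller dimension containing a portion of $S_1$.

Choose $p_0\in S_2$ to maximize, over $S_2$, the rank of the map $x\mapsto x_B$ on $\Sigma$. Near $p_0$, select coordinates of $R^d$ that form a chart $(u,v)$ of $\Sigma$, where $u$ consists of as many coordinates from $B$ as this rank. Maximality gives $\partial x_B/\partial v=0$ at the points of $S_2$ in the chart. Since $\nabla V$ has support $B$ there, also $\partial V/\partial v=0$. By repeated use of (∗), all derivatives of $\partial x_B/\partial v$ and $\partial V/\partial v$ vanish at those points.

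Fix a compact box in the chart around $p_0$. Take $N$ so small that $S\cap N$ lies in $S_2$ and in the box. For $p=(u,v)$ and $q=(u',v')$ in $S\cap N$, express $G(x)=V(x)-\nabla V(p)\cdot x$ in the chart. Its differential vanishes at $p$, and all its $v$-derivatives of positive order vanish at $q$. Taylor's formula at $p$ and at $q$ gives
$$|G(u',v)-G(u,v)|\le C\|u'-u\|^2,\qquad|G(u',v)-G(u',v')|\le C\|v'-v\|^{d+1},$$
with $C$ independent of $p,q$. Adding these proves (2.4). □

## 3. Convergence.

Fix a bounded sample path on which Lemma 2.1 and (B4) hold, and a function $V\in C^\infty(O)$ on an open set $O$.

A *segment* is a stretch $X(m),\dots,X(n)$ of the path. Its *gain* is $V(X(n))-V(X(m))$. A statement holds for *late* segments if it holds whenever $m$ is large enough, for all $n\ge m$. For a closed ball $N$, write $p\to_Nq$ if there are segments contained in $N$, with $m\to\infty$, whose first and last points tend to $p$ and $q$.

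**LEMMA 3.1.** *Let $g\in\Gamma(p_0)$ have support $B$. There exist a set $T$ with $B\subset T\subset I$, a constant $c>0$, and a closed ball $N$ centered at $p_0$ such that $I\setminus T$ is fast or empty and*

$$p\to_Nq\quad\Longrightarrow\quad g\cdot(q-p)\le-2c\|q_T-p_T\|.\tag{3.1}$$

*Proof.* Let $T$ consist of those $i$ for which, for some $k$ and $\kappa<\infty$,
$$\mu_i\le\kappa\sum_{j\in B}\mu_j\qquad\forall\mu\in\mathcal K_k.$$
Since the cones decrease, one pair $(k,\kappa)$ serves for all $i\in T$, and we may assume $g\in\Gamma_k(p_0)$.

For $k'\ge k$, $\epsilon>0$, and $i\notin T$, there is a vector in $\mathcal K_{k'}$ whose $i$th entry is $1$ and whose entries in $B$ sum to less than $\epsilon$. The sum of these vectors over $i\notin T$ is at least $1$ off $T$ and at most $\kappa d\epsilon$ on $T$. Hence $I\setminus T$ is fast or empty.

Choose $N$ so that $\|f-f(p_0)\|\le1/(4k)$ on it. Summing (2.1) over a late segment in $N$ gives
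$$X(n)-X(m)=t(m,n)(f(p_0)+u)+o(1),\qquad\|u\|\le1/(2k),$$
where $u$ depends on the segment and the $o(1)$ is uniform in $n$. By (B4), we may replace $t(m,n)$ by some $\mu\in\mathcal K_k$. The vector $v=\mu(f(p_0)+u)$ satisfies
$$g\cdot v\le-\frac{\|\mu g\|_1}{2k},\qquad\|v_T\|\le C_0\|\mu g\|_1,$$
with $C_0>0$ independent of the segment. The first bound comes from (2.2) and the second from the definition of $T$. Combine them and pass to the limit. □

Call $E\subset O$ *dissipative* if, for each $\delta>0$, there is an $\eta>0$ such that late segments in $E$ of diameter at least $\delta$ have gain at most $-\eta$. A point is *regular* if it has a dissipative neighborhood. The regular points form an open set.

**LEMMA 3.2.** *Let $E$ be a compact set of regular points and let $\gamma>0$. Late segments in $E$ have gain at most $\gamma$.*

*Proof.* Cover $E$ by finitely many dissipative open sets. Choose $\delta$ so that every subset of $E$ of diameter at most $3\delta$ lies in one of them, and $V$ varies by at most $\gamma$ on subsets of $E$ of diameter at most $\delta$.

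Only segments of diameter exceeding $\delta$ need attention. Late steps are shorter than $\delta$. Cut such a segment each time the current piece reaches diameter $\delta$, and attach any remainder to the last piece. Consecutive pieces share an endpoint, and all have diameter in $[\delta,3\delta]$. Each therefore has negative gain. □

**LEMMA 3.3.** *If $V$ is robust at every point of an open set $O'\subset O$ and has no flat in $O'$, then every point of $O'$ is regular.*

*Proof.* Suppose that the set $S$ of irregular points of $O'$ is nonempty. Apply Lemma 2.2 to $S\subset O'$, and then Lemma 3.1 at the resulting $p_0$ with $g=\nabla V(p_0)$. Let $N$ be the smaller of the two balls.

For $p\in S\cap N$, the vector $\nabla V(p)-g$ is supported in $B\subset T$ and is small when $N$ is small. After shrinking $N$, (2.4) and (3.1) thus give

$$V(q)-V(p)\le-c\|q_T-p_T\|+C\|q-p\|^{d+1}\tag{3.2}$$

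whenever $p,q\in S\cap N$ and $p\to_Nq$. We show in two steps that $N$ is dissipative, which contradicts $p_0\in S$.

*Step 1: For each $\gamma>0$, late segments in $N$ have gain at most $\gamma$.*

For $0<h<1$, write the compact set $S\cap N$ as a union of $L\le C_1h^{-d}$ compact sets $S_j$ of diameter at most $h$, with $C_1$ independent of $h$. Let $S_j^\rho$ be the open $\rho$-neighborhood of $S_j$.

There is a $\rho>0$ such that late segments in $N$ with both endpoints in the same $S_j^\rho$ have gain at most $2Ch^{d+1}$. Otherwise, letting $\rho\to0$ and $m\to\infty$ would produce points $p\to_Nq$ of a single $S_j$ that violate (3.2).

Now take any late segment in $N$. Find its first point in some $S_j^\rho$, and mark the stretch from there to its last point in that same $S_j^\rho$. Repeat on the part that follows. No index $j$ is used twice, so the marked stretches have total gain at most $2LCh^{d+1}\le2CC_1h$.

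What remains consists of at most $2L$ connecting steps and at most $L+1$ segments in $N\setminus\bigcup_jS_j^\rho$. This is a compact set of regular points. Since steps tend to zero, Lemma 3.2 shows that the remaining gain is at most $h$ when the segment is late enough. As $h$ was arbitrary, Step 1 follows.

*Step 2: $N$ is dissipative.*

If not, there are $\delta>0$ and segments in $N$, with $m\to\infty$, whose diameters are at least $\delta$ and whose gains have nonnegative lower limit. Apply Step 1 to their initial and final parts. It follows that the oscillation of $V$ along these segments tends to zero.

A subsequence of the segments converges in the Hausdorff metric to a compact set $K$ of diameter at least $\delta$. It is connected because steps tend to zero, and $V$ is constant on it.

We claim that $K\subset S$. Suppose that $x\in K$ is the center of a dissipative ball of radius $r<\delta/2$. Eventually our segments come within $r/4$ of $x$, and they are not contained in this ball. They therefore have subsegments inside it of diameter at least $r/2$. Each of these loses a fixed amount of $V$, contradicting the vanishing oscillation.

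Any $p,q\in K$ satisfy $p\to_Nq$ or $q\to_Np$. Hence (3.2) yields
$$c\|q_T-p_T\|\le C\|q-p\|^{d+1},\qquad p,q\in K.$$
Cover $K$ by $O(h^{-d})$ cubes of side $h$. For $i\in T$, the projection of $K$ on the $i$th axis then has measure $O(h)$ for every small $h$. Being an interval, it is a point.

Thus $x_T$ is constant on $K$. In particular $T\ne I$, so $A=I\setminus T$ is fast. Since $A\cap B=\emptyset$ and $K\subset S\cap N$, we have $\nabla_AV=0$ on $K$. So $K$ is a flat, contrary to hypothesis. □

**THEOREM 3.1.** *Suppose that on each open ball $O$ there is a $C^\infty$ function $V$ such that*

(i) *$V$ is robust at every point of $O\setminus J$;*

(ii) *$V$ has no flat in $O\setminus J$;*

(iii) *$V(J\cap O)$ has empty interior.*

*Then, a.s. on $Q$, every run either converges to a point or has all its limit points in $J$. If it converges to $x$, then $f_i(x)=0$ for each $i$ with $\sum_n\alpha_i(n)=\infty$. In particular, every fair run converges to $J$ a.s. on $Q$.*

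*Proof.* Let $D$ be the closure of the sample path, and choose $O\supset D$. By Lemma 3.3, the points of $O\setminus J$ are regular.

Suppose that $V(X(n))$ does not converge. The compact set $V(J\cap D)$ is nowhere dense, so it misses some interval $[v,v']$, $v<v'$, lying strictly between the lower and upper limits. Upcrossings of this interval give arbitrarily late segments in $D\cap V^{-1}[v,v']$ with gain above $(v'-v)/2$. This contradicts Lemma 3.2. Hence $V(X(n))$ converges.

Let $x\notin J$ be a limit point, and suppose that the path does not converge to it. Then some dissipative ball of radius $r$ about $x$ is left infinitely often, and contains arbitrarily late segments of diameter at least $r/2$. Each loses a fixed amount of $V$, which is impossible.

Finally, if $X(n)\to x$, $f_i(x)\ne0$, and $\sum_n\alpha_i(n)=\infty$, then (2.1) forces $|X_i(n)|\to\infty$, a contradiction. □

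*Remark 1.* In Case 1, (ii) is automatic for a strict Liapunov function. Here $V\in C^1$ suffices: Lemma 3.1 has $T=I$, and (3.1) with the mean value theorem gives regularity directly. We recover [4, Theorem 3.1(a)] subject to (iii), the usual proviso for such results [1, Prop. 6.4]. By Sard's theorem [16], the critical values of a $C^\infty$ function form a null set, so for smooth $V$, (iii) holds whenever $\nabla V=0$ on $J$.

*Remark 2.* In Case 2, the theorem addresses the problem posed in [4]. By (2.3), a slow block has to decrease $V$ only at points where $V$ is stationary in all faster blocks. For example, let $x$ be fast and $y$ slow, and take
$$f_1=y+x-x^3,\qquad f_2=x-2y+6f_1,\qquad V=\tfrac14x^4-\tfrac12x^2-xy+y^2.$$
Then $\partial_xV=-f_1$, and $\partial_yV=-f_2$ where $f_1=0$. There are no flats, since there are at most three fast equilibria for each $y$ and $J$ has three points. So every fair run converges to a point of $J$ a.s. on $Q$.

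The fast equilibria are multiple and bifurcate, so [3] does not apply. The inclusion of [5] is $\dot y\in\operatorname{conv}\{x-2y\mid f_1(x,y)=0\}$, for which a whole interval around $0$ consists of rest points. For $\dot z=f(z)$ itself, all three equilibria are unstable, the traces of the Jacobians being $5,\frac12,\frac12$.

*Remark 3.* Condition (ii) cannot be omitted, even without noise, errors, or delays. The following is a version of Powell's example [14]. In Case 3, let $V=-(x_1x_2+x_2x_3+x_3x_1)$ and $f=-\nabla V$, so that $J=\{0\}$. Use local-clock stepsizes $1/(n+2)$ and start at $(2,-2,3/2)$.

Treat the components cyclically. Update each for as long as it stays strictly short of the negative of the cyclically preceding component. The gap it leaves is the magnitude of the next component's drift. The gaps are positive, the first is at most $1/4$, and each is at most half its predecessor. This run is fair and has $1\le\|X(n)\|\le2$ for all $n$.

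## 4. The converse.

Fix an open ball $O$, and let $D$ be the concentric closed ball with radius larger by one. A *$k$-chain* consists of points $z^0,\dots,z^l\in D$, together with vectors $\mu^j\in\mathcal K_k$ and $u^j\in R^d$ for $j<l$, such that
$$\|u^j\|\le1/k,\qquad\|\mu^j(f(z^j)+u^j)\|\le1/k.$$
Its *cost* is $\sum_j\|r^j\|$, where
$$r^j=z^{j+1}-z^j-\mu^j(f(z^j)+u^j).$$
Taking $\mu^j=0$ permits any jump, at a cost equal to its length.

**LEMMA 4.1.** *Suppose that for each large $k$ there is a $k$-chain from $p$ to $p$ of cost at most $2^{-k}$. Then there is a deterministic run in $D$, without noise or delays, that traverses these chains in succession. Its stepsizes along each chain add up to $\sum_j\mu^j$.*

*Proof.* Divide each line segment $[z^j,z^{j+1}]$ of the $k$th chain into $n_k$ equal parts. At a division point $x$, use
$$\alpha=\mu^j/n_k,\qquad\beta=f(z^j)+u^j-f(x),\qquad e=r^j/n_k.$$
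Then (1.1) moves to the next division point. Choose $n_k$ so that $\sum_j\|\mu^j\|^2/n_k\le2^{-k}$, which gives (B1). The errors $e$ are summable. Since $\|z^{j+1}-z^j\|\le1/k+2^{-k}$, uniform continuity gives $\beta\to0$. Condition (B3) is trivial, and (B4) holds because $t(m,n)\in\mathcal K_k$ for large $m$. □

For $p,x\in D$, let $W_{k,p}(x)$ be the infimum of the costs of $k$-chains from $p$ to $x$. This function of $x$ is $1$-Lipschitz and vanishes at $p$. Call $U\in C^\infty(O)$ *uniformly robust* if there is a single $k$ with $\nabla U(x)\in\Gamma_k(x)$ for all $x\in O$.

**LEMMA 4.2.** *For each $k$ there is an $r_k\in(0,1/2)$ such that, for every $p\in D$ and every smooth probability density $\phi$ supported in $\{\|y\|<r_k\}$, the function*

$$U(x)=\int W_{k,p}(x+y)\phi(y)\,dy\tag{4.1}$$

*is uniformly robust on $O$ and has bounded derivatives of every order.*

*Proof.* Choose $r_k$ so that $\|f(x+y)-f(x)\|\le1/(2k)$ for $x\in O$ and $\|y\|<r_k$. Fix $x\in O$, $\mu\in\mathcal K_k$, and $\|u\|\le1/(2k)$.

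For small $s>0$, uniformly in $y$, the move from $x+y$ to $x+y+s\mu(f(x)+u)$ is a $k$-chain of zero cost. It cannot increase $W_{k,p}$. Integrating against $\phi$ and differentiating at $s=0$ gives $\nabla U(x)\cdot\mu(f(x)+u)\le0$. Hence $\nabla U(x)\in\Gamma_{2k}(x)$. The bounds on the derivatives follow by differentiating $\phi$. □

**THEOREM 4.1.** *For any continuous $f$ and any regime, every run converges to a point a.s. on $Q$ if and only if the following two conditions hold.*

(a) *For every fast set $A$ and every $p$, the set $\{x\mid x_{I\setminus A}=p_{I\setminus A},\ f_A(x)=0\}$ contains no continuum.*

(b) *On every open ball there is a $C^\infty$ function $V$, robust at each point, such that for every fast set $A$, $\nabla_AV\ne0$ wherever $f_A\ne0$.*

*When they hold, the limit of every fair run lies in $J$ a.s. on $Q$.*

*Proof. Sufficiency.* At points of $J$ we have $\Gamma(x)=\{0\}$, since each $\mathcal K_k$ contains a positive vector. So $\nabla V=0$ on $J$, and Sard's theorem gives (iii) of Theorem 3.1. On a flat, (b) would give $f_A=0$, contradicting (a).

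Theorem 3.1 therefore applies. The limit set is connected because steps tend to zero. If it lies in $J$, it is a single point by (a) with $A=I$.

*Necessity of* (a). Suppose that the set in (a) contains a continuum $K$. Take $O\supset K$ and distinct $p,q\in K$. For each $k$, join $p$ to $q$ and back by finitely many points $z^j\in K$ with steps at most $1/k$.

Choose $\mu\in\mathcal K_k$ with entries at least $1$ on $A$ and at most $\epsilon$ elsewhere. Put $\mu^j=\mu$, and let $u^j_i=(z_i^{j+1}-z_i^j)/\mu_i$ for $i\in A$ and $u^j_i=0$ otherwise. Each step costs at most $\epsilon\max_D\|f\|$. For small $\epsilon$ this is a $k$-chain of cost at most $2^{-k}$. Lemma 4.1 gives a bounded run that visits both $p$ and $q$ infinitely often.

*Necessity of* (b). Fix $O$. We first show that if $p\in O$ and $f_i(p)\ne0$, then some function (4.1) has $\partial_iU(p)\ne0$.

Put $v=f(p)$. Choose $\delta>0$ and $k_0$ so that

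$$v_j(f_j(z)+u_j)\ge0\qquad\text{for }j\in I,\ \|z-p\|\le\delta,\ \|u\|\le1/k_0.\tag{4.2}$$

There is a $k\ge k_0$ for which every $k$-chain from $p$ to $p$ that goes farther than $\delta$ from $p$ costs more than $2^{-k}$. Otherwise Lemma 4.1 would give a bounded run that does not converge.

Let $0<s<\min(r_k,2^{-k})$, and obtain $q$ from $p$ by subtracting $s\operatorname{sgn}v_i$ from the $i$th coordinate. Consider a $k$-chain from $p$ to $q$. If it goes farther than $\delta$ from $p$, it costs at least $2^{-k}-s$, because a jump of length $s$ closes it. If it does not, (4.2) gives
$$-s|v_i|=v\cdot(q-p)\ge-\|v\|_1\sum_j\|r^j\|,$$
so it costs at least $s|v_i|/\|v\|_1$.

Thus $W_{k,p}(q)>0=W_{k,p}(p)$. The distributional derivative $\partial_iW_{k,p}$ is therefore nonzero on the open $r_k$-ball about $p$. Smooth probability densities span the test functions, so some $\phi$ in (4.1) gives $\partial_iU(p)\ne0$.

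The sets $\{\partial_iU\ne0\}$ are open. By the Lindelöf property, there is a sequence $U_1,U_2,\dots$ of functions (4.1) such that, whenever $p\in O$ and $f_i(p)\ne0$, some $\partial_iU_l(p)\ne0$. Choose $c_l>0$ so small that $V=\sum_lc_lU_l$ converges uniformly on $O$ together with all derivatives.

Although $\Gamma(p)$ need not be closed, it contains the sum $g$ of any convergent series of its elements $g^l$. Indeed, suppose that $g$ lies outside the convex cone generated by the $g^l$. Separation in their linear span gives a nonzero linear functional $\psi$ on that span with $\psi(g^l)\ge0$ for all $l$ and $\psi(g)\le0$. This forces every $\psi(g^l)=0$, which is absurd. Hence $V$ is robust at each point of $O$.

Finally, let $A$ be fast and let $f_i(p)\ne0$ for some $i\in A$. Pick $l$ with $\partial_iU_l(p)\ne0$. Both $c_l\nabla U_l(p)$ and the sum of the remaining terms of $\nabla V(p)$ lie in $\Gamma_k(p)$ for some $k$. For $\mu\in\mathcal K_k$ with entries at least $1$ on $A$ and at most $\epsilon$ elsewhere, (2.2) gives
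$$\nabla V(p)\cdot\mu f(p)\le-c_l|\partial_iU_l(p)|/k<0.$$
If $\nabla_AV(p)$ were zero, the left side would be $O(\epsilon)$. Letting $\epsilon\to0$ shows that $\nabla_AV(p)\ne0$. □

*Remark 4.* In Case 3, condition (b) says that on each ball
$$\operatorname{sgn}f_i=-\operatorname{sgn}\partial_iV,\qquad i\in I,$$
for a smooth $V$. So a field whose bounded runs converge under every schedule must have the sign pattern of a gradient. This condition and (a) together are also sufficient.

*Remark 5.* In Case 1, (b) alone is equivalent to the convergence of all fair runs to $J$ a.s. on $Q$. Sufficiency follows from Theorem 3.1. For necessity, consider the nonconvergent run excluded after (4.2). Some component of it has infinite total stepsize, and hence in Case 1 all do. It returns to $p\notin J$ infinitely often, so it is again excluded, and the rest of the proof is unchanged.

In Case 3, convergence of fair runs to $J$ also has an exact description, which requires no assumption about flats.

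**THEOREM 4.2.** *In Case 3, every fair run converges to $J$ a.s. on $Q$ if and only if the following holds. For each open ball $O$ and each $p\in O\setminus J$, there is an $i$ such that, for every $q\in O$ with $f_i(q)=0$, some uniformly robust $U$ on $O$ has $U(p)\ne U(q)$.*

*Proof.* Assume the condition. Fix a bounded fair path satisfying Lemma 2.1, and take $O$ containing its closure. Its limit set $L$ is compact and connected. Put $z(n)=X(n)+\sum_{l\ge n}\zeta(l)$. Then $z(n)-X(n)\to0$, and
$$z(n+1)-z(n)=\alpha(n)[f(x)+o(1)]$$
uniformly for $x$ on the line segment $[z(n),z(n+1)]$. By the mean value theorem, every uniformly robust $U$ is eventually nonincreasing along $z(n)$, and hence is constant on $L$.

If $p\in L\setminus J$, the condition now gives an $i$ such that $f_i$ has no zero on $L$. Then $f_i$ has one sign and is bounded away from zero near $L$. Fairness forces $|z_i(n)|\to\infty$, a contradiction.

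Conversely, suppose that the condition fails at $p\in O\setminus J$. For each $i$ there is a zero $q^i\in O$ of $f_i$ with $U(q^i)=U(p)$ for all uniformly robust $U$. Letting the support of $\phi$ shrink in Lemma 4.2 gives
$$W_{k,p}(q^i)=W_{k,q^i}(p)=0\qquad\forall k.$$
So there is a $k$-chain from $p$ to $p$, of cost at most $2^{-k}$, that visits every $q^i$. At $q^i$ insert a stationary step with $u=0$ and $\mu$ the $i$th unit vector. This costs nothing. Lemma 4.1 now gives a bounded fair run that returns to $p$ infinitely often. □

## 5. Conclusions.

We close with the limitations of these results and the questions they leave.

1. As in [4], all conclusions are on the event $Q$. We have not given a test for $P(Q)=1$. It would be useful to have the scaling criterion of [20] for an arbitrary regime.

2. Necessity is relative to the model (1.1), which includes vanishing bias and summable errors. If these are excluded, our conditions remain sufficient, but convergence may hold for more fields.

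3. Theorem 4.1 covers every regime, but counts unfair runs as well as fair ones. Convergence of fair runs to $J$ has been characterized only in Cases 1 and 3. For ordered time scales, Theorem 3.1 gives a sufficient condition. An exact one would have to allow for fast oscillations that the slow drift eventually removes.

4. Lemma 2.2 uses infinitely many derivatives. This loses nothing in Theorem 4.1, where the function constructed is smooth, but the least smoothness needed in Theorem 3.1 is not determined here. The compactness arguments also give no rate of convergence.
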